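# Iterative wavelet denoising with zero-mean log-concave coefficients: a sharp universal convergence condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— This letter determines how large the multiplier $F$ of iterative wavelet thresholding must be for the threshold not to collapse to zero, when the law of the coefficients is unknown. Earlier bounds depend on that law. We prove that $F\ge F_L\approx2.4254$ gives a non-null fixed point for every zero-mean log-concave density, symmetric or not. The constant is optimal, and the Laplace law is the only extremal one. We then treat finite samples made of zero-mean, jointly log-concave noise and an arbitrary signal occupying at most a fraction $\varepsilon$ of the coefficients. The noise coefficients may be dependent, but must be either identically distributed or symmetric with equal variances. Collapse is avoided with high probability if $(1-\varepsilon)F^2>F_L^2$, and it can occur with probability tending to one under the reverse strict inequality.**

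## I. Introduction

The method studied here is the iterative, or "peeling", wavelet denoising scheme of Starck and Bijaoui [1] and Coifman and Wickerhauser [2]. Coefficients larger than $F$ times the current noise level are assigned to the signal, the noise level is recomputed, and the operation is repeated. The customary values $F=3$ [1] and, in outlier rejection, $F=2.5$ [3] are empirical. When $F$ is too small, the thresholds decrease to zero and no noise is removed.

Ranta, Louis-Dorr, Heinrich and Wolf [4] gave a sufficient condition against this collapse: $F\ge\sqrt{3/(2ap(a))}$, for a symmetric probability density function (pdf) $p$ that decreases on $[0,a]$. For the generalized Gaussian (GG) pdf proportional to $e^{-|\beta w|^u}$, it yields a bound $F_{am}(u)$. Lacaux, Muller-Gueudin, Ranta and Tindel [5] replaced this bound by the exact critical constant $F_c(u)$ and analysed the sample algorithm for independent GG coefficients, with additive Gaussian noise in the journal version. Both constants require a known shape. The preprint version of [5] lists unknown parameters and dependent coefficients as open problems.

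Our aim is to remove the parametric model. We consider log-concave pdfs, that is, those for which $\ln p$ is concave. They include the GG laws with $u\ge1$ and skewed laws such as the centred exponential. Unlike the GG family, the class is preserved by sums of independent variables and by wavelet transforms. Theorem 1 shows that the largest critical constant among zero-mean log-concave laws is $F_L\approx2.4254$. This is below the value $2.49$ that [4] requires for the Gaussian law alone. Theorem 2 extends the bound to finite dependent samples, with identically distributed or symmetric equal-variance noise coefficients, and finds the exact fraction of signal that can be tolerated.

Section II recalls the fixed-point form of the algorithm. Section III establishes the universal bound, and Section IV deals with finite samples. Section V examines the hypotheses and heavier tails, before the conclusion.

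## II. Fixed-point form of the algorithm

Let $w_1,\dots,w_N$ be the observed orthogonal wavelet coefficients, taken from one scale or from the whole decomposition. As in [4], where $F$ is written $F_a$, the thresholds are $T_0=\infty$ and $T_{k+1}=f(T_k)$, with

$$f(t)=F\Big(\frac1N\sum_{i=1}^N w_i^2\,\mathbf 1_{\{|w_i|<t\}}\Big)^{1/2}.$$

In the probabilistic version, the average is replaced by an expectation over a variable $W$ with pdf $p$ and finite variance. For $t>0$, set $S(t)=P(|W|\ge t)$ and

$$H(t)=\frac{E[W^2\mathbf 1_{\{|W|<t\}}]}{t^2}=\int_0^1 2v\,[S(vt)-S(t)]\,dv. \tag{1}$$

Then $f(t)=Ft\sqrt{H(t)}$. We write $H_N$ for the function (1) computed from the empirical law of the $w_i$.

Since $f$ is nondecreasing, $T_k$ decreases to a limit $T_f$. This limit is a fixed point, because $f$ is continuous in the probabilistic version and takes finitely many values in the sample version. If $f(t)\ge t$, induction gives $T_k\ge t$ for all $k$. Hence

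$$T_f=\max\{t>0:\ F^2H(t)\ge1\}, \tag{2}$$

with $T_f=0$ if the set is empty, and with $H_N$ in place of $H$ for a sample.

For a pdf, $H$ is continuous and vanishes at $0$ and at $\infty$. Thus $T_f>0$ exactly when

$$F\ge F_c(p):=\big(\max_{t>0}H(t)\big)^{-1/2}.$$

For GG laws, this is the constant of [5]. The condition of [4] follows from the estimate $H(a)\ge2ap(a)/3$.

Let $\gamma(m,t)=\int_0^tx^{m-1}e^{-x}dx$. For the Laplace pdf $e^{-|w|}/2$, the function $H$ is

$$h(t)=\gamma(3,t)/t^2 .$$

The sign of $h'$ is that of $t^3e^{-t}-2\gamma(3,t)$. This expression vanishes at $0$, has derivative $t^2e^{-t}(1-t)$ and is negative at $3/2$. So $h$ has a unique maximizer $\theta\in(1,3/2)$, and

$$\theta^3e^{-\theta}=2\gamma(3,\theta),\qquad\text{that is,}\qquad e^\theta=1+\theta+\frac{\theta^2}2+\frac{\theta^3}4. \tag{3}$$

Numerically $\theta\approx1.4512$, and the Laplace critical constant is

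$$F_L=h(\theta)^{-1/2}=\sqrt{2e^\theta/\theta}\approx2.4254 .$$

## III. A universal bound under log-concave modelling

Put $\Lambda=-\ln S$. By (1), a comparison with the Laplace law is possible wherever $\Lambda(t)/t$ is nondecreasing, a standard device in reliability theory [6]. For symmetric log-concave laws this monotonicity holds everywhere (see [7]). For arbitrary log-concave laws, the dilation inequality of Nazarov, Sodin and Volberg [8] gives only $t\Lambda'\ge\Lambda/2$.

A zero mean does not restore the monotonicity everywhere: the centred exponential law has $\Lambda(t)=t+1$ for $t>1$. The main step of this letter is that it does so on a range long enough to reach $\Lambda=\theta$.

**Proposition 1** *Let $p$ be a zero-mean log-concave pdf. Suppose that $t>0$, that $t$ and $-t$ are interior to the support of $p$, and that $\Lambda(t)\le3/2$. Then*

$$t\,[p(t)+p(-t)]\ge S(t)\Lambda(t), \tag{4}$$

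*and equality is possible only if $p$ is a Laplace pdf.*

*Proof:* a) *Normalization.* Write $S=S(t)$ and $\Lambda=\Lambda(t)$, and set

$$A=P(W>t),\quad B=P(W<-t),\quad a=\frac A{p(t)},\quad b=\frac B{p(-t)}.$$

By scaling and reflection, we may assume that $a+b=1$ and $\delta:=a-b\ge0$. Define $r,s,d,\tau$ by

$$p(t)=e^{-r},\qquad p(-t)=e^{-s},\qquad d=s-r,\qquad\tau=\tanh(d/2).$$

Then $S=ae^{-r}+be^{-s}=\frac12(e^{-r}+e^{-s})(1+\delta\tau)$, so (4) is equivalent to

$$2t\ge\Lambda(1+\delta\tau). \tag{5}$$

b) *Two identities.* For $0<y<1$, define $Q(y)$ by $P(W>Q(y))=y$, and let $I(y)=p(Q(y))$. Then $Q'=-1/I$, and log-concavity makes $I$ positive and concave [9].

Consequently $I(y)/y$ is nonincreasing, with value $1/a$ at $y=A$. Likewise, $I(y)/(1-y)$ is nondecreasing, with value $1/b$ at $y=1-B$. Set

$$I_0(y)=\min\Big\{\frac ya,\frac{1-y}b\Big\},\qquad\Delta=\frac1I-\frac1{I_0}.$$

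We obtain $\Delta\ge0$ on $[A,1-B]$ and $\Delta\le0$ elsewhere. The inequality $I\le I_0$ at $A$ and at $1-B$ gives $A\le a\le1-B$, so $r,s\ge0$.

Let $G=\int_A^{1-B}\Delta\,dy\ge0$. Since $Q(A)=t$ and $Q(1-B)=-t$,

$$2t=\int_A^{1-B}\frac{dy}{I}=ar+bs+G=r+bd+G. \tag{6}$$

The zero-mean condition $\int_0^1Q\,dy=0$ reads

$$t=\int_0^{1-B}\frac yI\,dy-\int_{1-B}^1\frac{1-y}I\,dy.$$

With $I_0$ in place of $I$, the right side equals $a^2+b(s-b+B)-bB=bs+\delta$. Therefore

$$t=bs+\delta+\int_0^{1-B}y\Delta\,dy-\int_{1-B}^1(1-y)\Delta\,dy. \tag{7}$$

c) *The case $\delta\tau\le0$.* Convexity of the exponential gives $\Lambda\le ar+bs$, so (6) implies (5).

Equality requires $G=0$ and $r=s=\Lambda=2t>0$. Then $A<a<1-B$, and $I$ coincides with each linear piece of $I_0$ on an interval of positive length. Concavity gives $I\le I_0$ everywhere, hence $\Delta\equiv0$. Now (7) becomes $\delta(1-t)=0$. Since $t\le3/4$, we get $\delta=0$ and $I(y)=2\min\{y,1-y\}$, which is a Laplace law.

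From now on $\delta>0$ and $d>0$. We suppose that $2t\le\Lambda(1+\delta\tau)$ and derive a contradiction. Here $0\le r<\Lambda\le3/2$, and so

$$1-e^{-r}\ge r/2,\qquad r-1+e^{-r}\ge0.3\,r^2. \tag{8}$$

Indeed, the left sides divided by $r$ and $r^2$ are $\int_0^1e^{-rz}dz$ and $\int_0^1(1-z)e^{-rz}dz$. Both decrease in $r$, and at $r=3/2$ they exceed $0.51$ and $0.32$.

d) *An upper bound for $G$.* Let $\omega=\Lambda-r$ and

$$v=1-e^{-\omega}=b(1-e^{-d})=\frac{2b\tau}{1+\tau}.$$

We have $1+\delta\tau=2e^{-\omega}/(1+e^{-d})$ and $\omega e^{-\omega}=-(1-v)\ln(1-v)\le v-v^2/2$. Thus

$$\omega(1+\delta\tau)\le2b\tau-\frac{2b^2\tau^2}{1+\tau}.$$

Our supposition and (6) give $G\le r\delta\tau+\omega(1+\delta\tau)-bd$. Using $d\ge2\tau+2\tau^3/3$ and $b\le1/2$, we find

$$G\le r\delta\tau-2b^2\tau^2\Big(\frac1{1+\tau}+\frac{2\tau}3\Big)\le r\delta\tau-1.8\,b^2\tau^2,$$

because the bracket is at least $2\sqrt{2/3}-2/3>0.9$. In particular $r>0$. Using $\tau\le d/2$ for the first bound below, and maximizing the quadratic in $\tau$ for the second,

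$$G\le\frac34d,\qquad G\le\frac{r^2\delta^2}{7.2\,b^2}. \tag{9}$$

e) *The tail term in (7).* Take a supporting line of $I$ at $A$ and write its slope as $(1-\eta)/a$. Then

$$0<aI(y)\le y-\eta(y-A),\qquad0<y<1, \tag{10}$$

and letting $y\to0$ shows that $\eta\ge0$. On $[A,a]$, (10) gives $\Delta(y)\ge a\eta(y-A)/y^2$. Integrating and using (8),

$$G\ge a\eta(r-1+e^{-r})\ge0.15\,\eta r^2.$$

With (9), this yields $\eta\le k^2$, where $k=\delta/b$. Substituting $y=Az$ in (10), we obtain

$$\int_0^Ay\Delta\,dy\ge-aA(1-J),\qquad J=\int_0^1\frac{z\,dz}{z+k^2(1-z)}.$$

By the Cauchy–Schwarz inequality,

$$\frac1{(1+k)^2}=\Big(\int_0^1z^kdz\Big)^2\le J\int_0^1z^{2k-1}\big(z+k^2(1-z)\big)dz=J\,\frac{2+k}{2+4k}\le J.$$

Since $1+k=a/b$, $A=ae^{-r}$ and $a^2-b^2=\delta$, it follows that

$$\int_0^Ay\Delta\,dy\ge-\delta e^{-r}. \tag{11}$$

f) *The central term in (7).* On $[A,a]$, both $y$ and $y\Delta(y)=y/I(y)-a$ are nondecreasing. Chebyshev's integral inequality for the probability measure $dy/(ry)$ on this interval, followed by (8), gives

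$$\int_A^ay\Delta\,dy\ge\frac{a(1-e^{-r})}r\int_A^a\Delta\,dy\ge\frac a2\int_A^a\Delta\,dy.$$

On $[a,1-B]$ we have $y\ge a/2$ and $\Delta\ge0$. Hence

$$\int_A^{1-B}y\Delta\,dy\ge aG/2. \tag{12}$$

g) *The contradiction.* The last integral in (7) is nonpositive. Combining (6), (7), (11) and (12),

$$r+bd+G\ge2b(r+d)+2\delta(1-e^{-r})+aG.$$

By (8), this gives $bG\ge bd+\delta[2(1-e^{-r})-r]\ge bd$. So $G\ge d>0$, contrary to (9). Inequality (5) is therefore strict when $\delta\tau>0$. ■

**Theorem 1** *For every zero-mean log-concave pdf $p$,*

$$F_c(p)\le F_L,$$

*with equality if and only if $p$ is a Laplace pdf. More precisely, if $S(t_\theta)=e^{-\theta}$, then $H(t_\theta)\ge F_L^{-2}$. Thus every $F\ge F_L$ gives $T_f\ge t_\theta>0$ and a rejection probability $P(|W|\ge T_f)\le e^{-\theta}\approx0.2343$.*

*Proof:* Suppose first that $p>0$ on $\mathbb R$. Inequality (4) says that $t\Lambda'(t)\ge\Lambda(t)$ as long as $\Lambda(t)\le3/2$. On that range $\Lambda(t)/t$ is nondecreasing, so

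$$S(vt)\ge S(t)^v,\qquad0\le v\le1. \tag{13}$$

For a general $p$, add to $W$ an independent centred Gaussian variable whose variance tends to zero. The resulting pdfs are positive, log-concave and of zero mean, and their tail functions converge to $S$. Since $\theta<3/2$, (13) at $t=t_\theta$ passes to the limit. By (1),

$$H(t_\theta)\ge\int_0^12v\,(e^{-\theta v}-e^{-\theta})\,dv=h(\theta)=F_L^{-2}.$$

The statements about $T_f$ follow from (2).

If $F_c(p)=F_L$, the last inequality is an equality, so $\Lambda$ is linear on $[0,t_\theta]$. The mean $0$ is interior to the support. Hence Proposition 1 applies with equality for small $t$, and $p$ is a Laplace pdf. The converse follows from the definition of $F_L$ and scale invariance. ■

## IV. Finite samples and dependent coefficients

Theorem 1 suits coefficients that share one law. When a single threshold serves all scales, the coefficients of a non-Gaussian white noise have equal variances but different laws. We then need one level $t$ that works for all these laws at once. The next result provides it in the symmetric case. Its proof uses a reduction to truncated exponentials in the manner of Barthe and Koldobsky [10].

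**Proposition 2** *Every symmetric log-concave pdf of variance $\sigma^2$ satisfies $H(\theta\sigma/\sqrt2)\ge F_L^{-2}$.*

*Proof:* Take $\sigma^2=2$, and let $g$ be the pdf of $|W|$, which is log-concave and nonincreasing. Suppose that

$$\int_0^\theta x^2g(x)\,dx<\gamma(3,\theta). \tag{14}$$

a) *Reduction.* If $S(\theta)\le e^{-\theta}$, convexity of $\Lambda$ gives $S(x)\le e^{-x}$ for $x\ge\theta$. Then

$$\int_\theta^\infty x^2g\,dx=\theta^2S(\theta)+\int_\theta^\infty2xS(x)\,dx\le2-\gamma(3,\theta),$$

which with (14) contradicts $\sigma^2=2$. So $S(\theta)>e^{-\theta}$, and in particular $g(\theta)>0$.

Choose $k\ge0$ such that $g_0(x)=g(\theta)e^{k(\theta-x)}$ has the same integral as $g$ on $[0,\theta]$. The concave function $\ln(g/g_0)$ vanishes at $\theta$ and at some $x_1\in(0,\theta)$. Hence $g\ge g_0$ on $[x_1,\theta]$ and $g\le g_0$ elsewhere. There is thus an $L\in(\theta,\infty]$ for which $\tilde g=g_0\mathbf 1_{[0,L]}$ is a pdf.

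On each of the intervals $[0,\theta]$ and $[\theta,\infty)$, the difference $g-\tilde g$ has integral zero and is first nonpositive, then nonnegative. Therefore

$$\int_0^\theta x^2\tilde g\,dx<\gamma(3,\theta),\qquad\int_0^\infty x^2\tilde g\,dx\le2. \tag{15}$$

If $k=0$, then $L\le\sqrt6$, and the first integral is at least $\theta^3/(3\sqrt6)>\theta^3e^{-\theta}/2=\gamma(3,\theta)$. This is impossible. So $k>0$ and $\tilde g(x)=(k/q)e^{-kx}$ on $[0,L]$, where $q=1-e^{-kL}$. Moreover $k<1$, because

$$e^{-\theta}<S(\theta)=1-(1-e^{-k\theta})/q\le e^{-k\theta}.$$

b) *Consequences of (15).* By (3), $\gamma(4,\theta)=3\gamma(3,\theta)-\theta^3e^{-\theta}=\gamma(3,\theta)$. The pdf proportional to $x^2e^{-x}$ on $[0,\theta]$ thus has mean $1$. Jensen's inequality gives

$$\int_0^\theta x^2\tilde g\,dx\ge\frac kq\,e^{1-k}\,\gamma(3,\theta).$$

Hence $ke^{1-k}<q$, that is, $k<\kappa(q)$, where $\kappa(q)\in[0,1]$ solves $\kappa e^{1-\kappa}=q$.

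The second moment of $\tilde g$ is $2R(q)/k^2$, where $R(q)=\frac12\int_0^1\ln^2(1-qv)\,dv$. So (15) implies $R(q)<\kappa(q)^2$. It remains to prove that

$$R(q)\ge\kappa(q)^2,\qquad0\le q\le1. \tag{16}$$

This amounts to a pointwise lower bound on a truncated exponential pdf of given second moment, a type of problem studied in [11]. We give a direct proof.

c) *Proof of (16).* Let $c_n=\sum_{j=1}^{n-1}1/j$. Expanding the logarithm, and applying Lagrange inversion to $\kappa=(q/e)e^\kappa$, we get $R=\sum_{n\ge2}\alpha_nq^n$ and $\kappa^2=\sum_{n\ge2}\beta_nq^n$, with

$$\alpha_n=\frac{c_n}{n(n+1)},\qquad\beta_n=\frac{2n^{n-3}e^{-n}}{(n-2)!}.$$

Both sequences sum to $1$, since $R(1)=\kappa(1)=1$.

For $n=2,3,4,5$, the $\alpha_n$ are $\frac16,\frac18,\frac{11}{120},\frac5{72}$. They exceed the corresponding $\beta_n$, which are below $0.136$, $0.100$, $0.074$ and $0.057$.

For $n\ge6$, we use $c_n\ge9/4$ and $(1+1/n)^{n+1/2}\ge e$ to obtain

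$$\frac{\alpha_{n+1}}{\alpha_n}=\frac n{n+2}\Big(1+\frac1{nc_n}\Big)\le\frac n{n+2}\Big(1+\frac1n\Big)^{1/2},$$

$$\frac{\beta_{n+1}}{\beta_n}=\frac n{e(n-1)}\Big(1+\frac1n\Big)^{n-2}\ge\frac n{n-1}\Big(1+\frac1n\Big)^{-5/2}.$$

Since $(n+1)^3(n-1)\le n^3(n+2)$, the ratio $\alpha_n/\beta_n$ is nonincreasing for $n\ge6$. There is therefore an $m$ such that $\alpha_n\ge\beta_n$ for $n<m$ and $\alpha_n\le\beta_n$ for $n\ge m$. Finally,

$$R(q)-\kappa(q)^2=\sum_{n\ge2}(\alpha_n-\beta_n)(q^n-q^m)\ge0.\qquad■$$

To pass to samples, we use three published facts, in which $C$ and $c_0$ are positive absolute constants.

1) A log-concave pdf on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [12].
2) A log-concave vector $\boldsymbol\nu\in\mathbb R^N$, $N\ge2$, satisfies the Poincaré inequality $\operatorname{Var}\Phi(\boldsymbol\nu)\le C_P\,E\|\nabla\Phi(\boldsymbol\nu)\|^2$ with $C_P\le C\|\operatorname{Cov}\boldsymbol\nu\|_{\rm op}\ln N$ [13].
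3) Under this inequality, every $\ell$-Lipschitz $\Phi$ satisfies $P(|\Phi-E\Phi|\ge x)\le2\exp\big(-c_0x/(\ell\sqrt{C_P})\big)$ for $x>0$ [14].

**Theorem 2** *Let $w_i=\xi_i+\nu_i$ for $1\le i\le N$, with $N\ge2$. The signal coefficients $\xi_i$ are deterministic, and at most $\varepsilon N$ of them are nonzero, where $0\le\varepsilon<1$. The noise vector $\boldsymbol\nu$ has a zero-mean log-concave pdf on $\mathbb R^N$, each $\nu_i$ has variance $\sigma^2$, and $\|\operatorname{Cov}\boldsymbol\nu\|_{\rm op}\le\rho\sigma^2$. Assume one of the following:*

- *(A) the $\nu_i$ all have the same law;*
- *(B) each $\nu_i$ has a symmetric law.*

*Set $\mu=(1-\varepsilon)F_L^{-2}-F^{-2}$. If $\mu>0$, then*

$$P(T_f<\sigma/3)\le2\exp\Big(-c\,\mu^2\sqrt{\frac N{\rho\ln N}}\Big), \tag{17}$$

*where $c>0$ is an absolute constant. Conversely, for any fixed $F$ and $\varepsilon$ with $\mu<0$, there are signals and noises satisfying all these assumptions, including both (A) and (B) with $\rho=1$, for which $P(T_f=0)\to1$ as $N\to\infty$.*

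*Proof:* a) *The case $\mu>0$.* Each $\nu_i$ is log-concave. Take $t=t_\theta$ under (A) and $t=\theta\sigma/\sqrt2$ under (B). Theorem 1 or Proposition 2 gives, for every $i$,

$$t^{-2}E[\nu_i^2\mathbf 1_{\{|\nu_i|<t\}}]\ge F_L^{-2}.$$

In both cases $\sigma/3\le t\le5\sigma/2$. Under (A), this follows from $1-e^{-\theta}\le2t/\sigma$ (fact 1) and $e^{-\theta}\le\sigma^2/t^2$ (Chebyshev's inequality).

Let $\zeta=\mu/10$ and define

$$\varphi(w)=\min\Big\{\frac{w^2}{t^2},\frac{(t-|w|)_+}{\zeta t}\Big\},\qquad\Phi=\frac1N\sum_{i:\ \xi_i=0}\varphi(\nu_i).$$

The function $\varphi$ lies between $0$ and $t^{-2}w^2\mathbf 1_{\{|w|<t\}}$, so $H_N(t)\ge\Phi$. It differs from the latter function only when $(1-\zeta)t<|w|<t$. By fact 1, each $\nu_i$ falls in this set with probability at most $2\zeta t/\sigma\le\mu/2$. Hence

$$E\Phi\ge(1-\varepsilon)F_L^{-2}-\mu/2=F^{-2}+\mu/2.$$

The Lipschitz constant of $\varphi$ is at most $1/(\zeta t)\le30/(\mu\sigma)$, so that of $\Phi$ is at most $30/(\mu\sigma\sqrt N)$. By facts 2 and 3, $P(\Phi<F^{-2})$ is bounded by the right side of (17). When $\Phi\ge F^{-2}$, (2) gives $T_f\ge t\ge\sigma/3$.

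b) *The case $\mu<0$.* Take independent $\nu_i$ with pdf $e^{-|w|}/2$. Let $\xi_i=N4^i$ for $i\le\varepsilon N$ and $\xi_i=0$ otherwise.

With probability at least $1-Ne^{-N}$, all $|\nu_i|\le N$. The successive moduli $|w_i|$, $i\le\varepsilon N$, then grow by a factor of at least $3$. Their total contribution to $H_N(t)$ is therefore at most $2/N$, whatever $t$ is.

By (1) and the Glivenko–Cantelli theorem, the contribution of the other coefficients converges to $(1-\varepsilon)h(t)$ uniformly in $t$. Thus $F^2\sup_tH_N(t)$ converges in probability to $(1-\varepsilon)F^2/F_L^2<1$. By (2), $P(T_f=0)\to1$. ■

## V. Discussion

*1) Choice of the multiplier:* The bound of [4] is about $2.49$ for the Gaussian law and $\sqrt{3e}\approx2.86$ for the Laplace law. The single value $F_L$ is smaller than both and needs no shape estimate. If the law is known to be GG with $u>1$, the constant $F_c(u)$ of [5] is smaller still, but it is not valid for the whole class.

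Theorem 2 also quantifies the empirical rules. The critical signal fraction is $1-F_L^2/F^2$, which is about $5.9\%$ for $F=2.5$ and $34.6\%$ for $F=3$.

*2) Noise models:* Log-concavity is preserved by linear maps. Case (A) therefore covers scale-by-scale thresholding, away from the boundaries, of stationary zero-mean log-concave noise, which may be coloured and skewed. Case (B), with $\rho=1$, covers global thresholding of symmetric white log-concave noise in any orthonormal basis. The factor $\ln N$ in (17) disappears if fact 2 is replaced by the recent dimension-free Poincaré bound [15].

We have not proved Proposition 2 without symmetry. Skewed coefficients with different laws thus lie outside Theorem 2. The boundary case $\mu=0$ is not decided either.

*3) The zero-mean hypothesis:* It cannot be dropped from Theorem 1. For $p(w)=e^{-(w+0.1)}\mathbf 1_{\{w>-0.1\}}$,

$$H(t)\le e^{-0.1}h(t)+\frac{\min\{t,0.1\}^3}{3t^2}.$$

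Since $h(1/2)<0.116$, the right side is below $0.14$ for $t\le1/2$. It is below $0.156$ for $t\ge1/2$. Hence $F_c(p)>2.5$.

*4) Heavier tails:* Unimodality alone admits no universal constant. For symmetric $p$ we have $H(t)\le\sup_{x>0}xp(x)$, so

$$F_c(u)^2\ge\frac{2\,\Gamma(1/u)}u\,(ue)^{1/u},$$

which tends to infinity as $u\to0$. However, the classical crossing argument for relatively log-concave densities [16] shows that $F_c(u)$ is the sharp constant for a nonparametric class.

**Proposition 3** *Let $u>0$ and let $p(w)=\exp(-V(|w|^u))$ be a pdf, with $V:[0,\infty)\to(-\infty,\infty]$ convex. Then $F_c(p)\le F_c(u)$. In particular, $F_c(u)$ is nonincreasing in $u$.*

*Proof:* Let $p_u$ be a GG pdf of shape $u$, with associated functions $S_u$ and $H_u$, and let $\lambda$ maximize $H_u$. Rescale $p$ so that $S(\lambda)=S_u(\lambda)$.

The function $\ln(p/p_u)$ is concave in $x^u$, so $\{x>0:\ p(x)\ge p_u(x)\}$ is an interval. This interval meets both $(0,\lambda)$ and $(\lambda,\infty)$, because the two pdfs give each of them the same mass. On $(0,\lambda)$, the difference $p-p_u$ can thus change sign only from negative to nonnegative. It follows that $S\ge S_u$ on $[0,\lambda]$, and (1) gives $H(\lambda)\ge H_u(\lambda)$.

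Every GG pdf of shape $u'\ge u$ has the stated form, which gives the monotonicity. ■

## VI. Conclusion

For zero-mean log-concave coefficients, the existence of a non-null threshold can be guaranteed without knowing their law. The smallest multiplier with this property is $F_L\approx2.4254$, and only the Laplace law requires it. For finite samples of jointly log-concave noise whose coefficients are identically distributed, or symmetric with equal variances, a signal fraction $\varepsilon$ moves the worst-case boundary to $F_L/\sqrt{1-\varepsilon}$. Under these assumptions, the customary multipliers $2.5$ and $3$ avoid collapse with high probability, up to explicit signal fractions.
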